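# How Wide Should the Window Be? The Width–Depth Law of Budgeted Parallel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

DASH accelerates World Action Models by refining a window of $p$ out of $T$ denoising steps in parallel, and it freezes a step once that step's effect on the final action fits a budget. We ask how many rounds a wider window saves. For bounded velocities whose video–action sensitivity matrix has large spectral radius $\Lambda$, we prove that DASH takes $(1+o(1))\Lambda\Phi(p/T)$ rounds in the worst case. The function $\Phi$ is explicit, convex and piecewise linear, with infinitely many corners. It is constant beyond $p/T=0.2101\ldots$, so a window covering about 21% of the trajectory is as fast as one covering all of it. We also prove lower bounds for arbitrary deterministic samplers under maximum norms. To leading order, DASH is optimal among single-window samplers at every width. Among all deterministic samplers it is optimal above the threshold and for narrow windows, and it is always within 20% of optimal. Just below the threshold, a sampler that splits its window is strictly faster.

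## 1 Introduction

World Action Models (WAMs) generate an action chunk through a chain of expensive denoising steps. Parallel samplers shorten the chain by evaluating several steps at estimated states and then correcting the estimates. Each concurrent evaluation occupies hardware, so the exchange rate between evaluations per round and number of rounds determines what extra hardware can buy.

DASH (Anonymous, 2027) weights each local inconsistency by its worst-case amplification on the way to the final action. It advances its window while the weighted sum stays within a budget. Its authors prove that this controls the action error and that at most $T$ rounds are needed. They also observe that latency stops improving once the window is moderately wide, although they do not analyze the dependence on width.

The weights give this dependence a particular structure. Early steps must be resolved very accurately, because their errors have a long way to grow. Late steps need little accuracy, but refining them is useless until their inputs are roughly right. Useful work is therefore confined to a band between two moving boundaries. We determine how wide the band gets, what it costs to use a narrower window, and whether another sampler could use the same hardware better. Our contributions are as follows:

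- We find the worst-case round count of DASH at every width fraction, including the leading constant, in the limit of large sensitivity. It saturates at $p/T=0.2101\ldots$ and is asymptotic to $\Lambda T/(2p\log(T/p))$ for narrow windows.
- Under maximum norms, we show that no initialization, update rule or acceptance test improves this count for a deterministic single window. No deterministic sampler of any kind improves it by more than a factor of $1.2$.
- We construct a sampler that beats this count just below the threshold, so the factor $1.2$ cannot be replaced by $1$.

## 2 Related Work

**Parallel Picard Sampling.** Shih et al. (2023) introduced sliding-window Picard sampling for diffusion models, and Tang et al. (2024) accelerated the iteration. For an unrestricted window, the classical factorial estimate (Lindelöf, 1894) gives about $e\Lambda$ rounds. Anari et al. (2024) and Chen et al. (2024) obtain polylogarithmic depth by solving short time slices in turn. Zhou & Sugiyama (2025) improve the depth by updating slices diagonally. Their bound for limited hardware scales with the processor shortfall, and the same accounting gives $O(\Lambda T/p)$ rounds in our setting. We show that the correct order is smaller by a factor $\log(T/p)$ and identify the constant. Pipelining under a processor limit has also been studied for waveform relaxation (Ong & Mandal, 2016; Kwok & Ong, 2019). Our upper bound uses exponential weights in the manner of Bielecki (1956). The new step is to chain infinitely many such weights through the two edges of the window.

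**Lower Bounds on Rounds.** Kou & Wang (2026) prove round lower bounds for diffusion sampling with polynomially many approximate score queries per round. Dogariu (2026) does so for log-concave sampling and finds a sharp depth–width trade-off for Gaussian targets. These works concern accuracy in distribution and dependence on dimension. We study reproduction of a given trajectory when there are fewer processors than steps. Our adversary reveals one block of coordinates per round, following the resisting-oracle and zero-chain methods (Nemirovski, 1994; Carmon et al., 2020). Its amplitudes adapt to the steps the sampler visits, which is what makes the bound sensitive to width.

## 3 Preliminaries

**Models.** A state $X=(X^m)_m$ has one component for each refined modality, with $m\in\{v,a\}$, or $m=a$ alone when the visual branch is fixed. Each modality has a norm $\|\cdot\|_m$. We take a uniform schedule, absorb the step size into the velocity, and translate the initial noise to zero. The sequential reference is
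$$X^*_0=0,\qquad X^*_{i+1}=X^*_i+F_i(X^*_i),\qquad 0\le i<T .$$
Write the sensitivity matrix as $\Lambda B$, where $B$ is fixed, entrywise positive and of spectral radius one. Put $h=\Lambda/T$. The class $\mathcal F$ consists of the models satisfying
$$\|F_i^m(X)\|_m\le \frac1T,\qquad \|F_i^m(X)-F_i^m(Y)\|_m\le h\sum_n B^{mn}\|X^n-Y^n\|_n .\tag{1}$$
Let $Br=r$ with $r>0$ and $\max_m r_m=1$, and set $|X|=\max_m\|X^m\|_m/r_m$. In this norm each $F_i$ is $h$-Lipschitz, and $|F_i|\le\mu_0/2$ with $\mu_0=2/(T\min_m r_m)$.

**DASH.** The sampler stores increments $G_i$ and states $X_i=\sum_{j<i}G_j$. With anchor $b$, its window consists of the steps $b\le i<\min(b+p,T)$. A round has three stages.

1. Each step new to the window is initialized by $G_i\leftarrow F_b(X_b)$.
2. All steps in the window are updated simultaneously by $G_i\leftarrow F_i(X_i)$. Let $\delta_i$ be the resulting change of $X_i$.
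3. The score $\eta_i$ is the action component of $(I+hB)^{T-1-i}hB\,(\|\delta_i^m\|_m)_m$. Steps are accepted from left to right while the recorded scores of steps $0,\dots,i$ sum to at most $\varepsilon(i+1)/T$. The anchor moves to the first unaccepted step.

Our step $i$ is position $i+1$ of Anonymous (2027). We use two of their results. Every round accepts at least one step (their Lemma 4), and on $\mathcal F$ the output satisfies $\|X^a_T-X^{*a}_T\|_a\le\varepsilon$ (their Theorem 7).

Stage 1 requires an anchor evaluation before the batch. A *lagged* version extrapolates with the last stored increment, or with zero in the first round, and so uses exactly one batch per round. We write $R_{\rm DASH}$ for the worst-case number of rounds on $\mathcal F$. Our bounds hold for both versions. Comparisons of batch counts with other samplers refer to the lagged one.

## 4 The Width–Depth Law

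### 4.1 Problem Formulation

A *sampler of width $p$* is a deterministic algorithm that evaluates $F_i(X)$ at up to $p$ pairs $(i,X)$ per round. For every model in $\mathcal F$, it must output an action within $\varepsilon$ of $X_T^{*a}$. Query states and computation between rounds are unrestricted.

The sampler is *single-window* if the steps queried in round $k$ lie in $[b_k,b_k+p)$ for some nondecreasing sequence $b_k$, which it may choose adaptively. Let $R_{\rm all}$ and $R_{\rm win}$ be the smallest worst-case round counts in these two classes.

Asymptotic statements refer to the regime
$$\Lambda\to\infty,\qquad \Lambda=o(p),\qquad p\le T,\qquad T^3\le 1/\varepsilon=e^{o(\Lambda)} .\tag{2}$$
An example is $T=\Lambda^2$ and $\varepsilon=T^{-3}$, with any $\Lambda\ll p\le T$.

### 4.2 The Limiting Curves

Let $g(z)=z/\log(1+z)$, which increases from $1$ to $\infty$. Define
$$z_0=e-1,\qquad g(z_{n+1})=\frac{1+z_n}{\log(1+z_n)} .\tag{3}$$
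The first values are $z_1\approx4.7591$, $z_2\approx6.7253$, $z_3\approx8.5111$ and $z_4\approx10.202$. For $0<W\le1$, put
$$\Phi(W)=e+\sum_{n\ge1}\frac{(1-z_nW)_+}{\log(1+z_n)},\qquad \Psi(W)=W\int_0^{1/W}g(z)\,dz .\tag{4}$$
Thus $\Phi(W)=e$ exactly when $W\ge W_*:=1/z_1=0.2101\ldots$. Equivalently, the threshold solves
$$W_*\log(1+1/W_*)=1/e .$$
The two curves are closely related: $\Phi$ is obtained from $\Psi$ by rounding $z$ up to the next of $z_1,z_2,\dots$ (Appendix A).

**Table 1: Rounds per unit of sensitivity**, computed from Eq. (4).

| $W=p/T$ | $\ge W_*$ | 0.15 | 0.10 | 0.05 |
|---|---|---|---|---|
| DASH, $\Phi(W)$ | 2.72 | 2.88 | 3.24 | 4.41 |
| Lower bound of Theorem 2, $\max\{e,\Psi(W)\}$ | 2.72 | 2.72 | 2.73 | 4.06 |

## 5 Results

**Q1: How many rounds does DASH take?**

**Theorem 1 (Width–depth law).** *In regime (2), for any modality norms and any positive dimensions,*
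$$R_{\rm DASH}=(1+o(1))\,\Lambda\,\Phi(p/T).$$
*In particular, $R_{\rm DASH}\sim e\Lambda$ if $p\ge W_*T$, and $R_{\rm DASH}\sim\Lambda T/(2p\log(T/p))$ if $p=o(T)$.*

The four video–action sensitivities matter only through their spectral radius. Proposition 6 gives a non-asymptotic form of the upper bound.

**Q2: Could another sampler use the same hardware better?**

**Theorem 2 (Optimality).** *Assume (2). Suppose each modality has a weighted maximum norm and dimension at least $T\lceil\log_2(2p+1)\rceil$. Then*
$$R_{\rm win}\ge(1-o(1))\,\Lambda\Phi(p/T),\qquad R_{\rm all}\ge(1-o(1))\,\Lambda\max\{e,\Psi(p/T)\}.$$
*Consequently $R_{\rm DASH}\sim R_{\rm win}$ and $R_{\rm DASH}\le(1.2+o(1))R_{\rm all}$. If $p\ge W_*T$ or $p=o(T)$, then $R_{\rm DASH}\sim R_{\rm all}$.*

*If only the action satisfies the norm and dimension hypothesis, both lower bounds hold with $\Lambda$ replaced by $B^{aa}\Lambda$.*

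DASH measures actions in a weighted maximum norm and video in an RMS norm. The first part therefore applies directly to action-only refinement. The last sentence covers joint refinement with those norms.

**Q3: Is one window always the best arrangement?**

**Theorem 3 (Splitting the window helps).** *There is $\delta_0>0$ such that, in regime (2) and for any norms, $p/T\to W\in(W_*-\delta_0,W_*)$ implies $\limsup R_{\rm all}/\Lambda<\Phi(W)$.*

The band of useful work is close to its greatest width for only a short time. During that time, the faster sampler scans the band cyclically, and some rounds serve both of its ends.

## 6 Conclusion

For highly sensitive models, the worst-case depth of DASH follows an explicit piecewise linear function of the window fraction. Widening the window beyond about 21% of the trajectory saves nothing to leading order. Under maximum norms, the budget rule is optimal for a single window and within 20% of optimal among deterministic samplers. The exact value of $R_{\rm all}$ for fixed $W<W_*$ remains open.

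# Appendix

## A Notation and Properties of the Curves

Put $q_n=1+z_n$ and $\lambda_n=q_n/\log q_n$. By Eq. (3),
$$\lambda_0=e,\qquad \lambda_{n-1}=\frac{z_n}{\log q_n},\qquad \lambda_n-\lambda_{n-1}=\frac1{\log q_n}.\tag{5}$$
The sequence $z_n$ increases. It is unbounded, since a finite limit would contradict the last identity. Summing (5) gives, for $n\ge1$,
$$\Phi(W)=\lambda_n-W\sum_{j<n}\lambda_j\qquad\text{when } 1/z_{n+1}\le W\le1/z_n .\tag{6}$$

In regime (2), $h\to0$ and $\log T=o(\Lambda)$. When proving asymptotic statements we may pass to subsequences, so we assume that $p/T$ converges in $[0,1]$.

**Lemma 4 (Comparison).** *We have $\Psi\le\Phi\le1.2\max\{e,\Psi\}$. As $W\to0$, $\Phi(W)\sim\Psi(W)\sim1/(2W\log(1/W))$.*

*Proof.* By (4), $\Phi(W)=W\int_0^{1/W}\hat g$, where $\hat g(z)=e+\sum_{n\ge1}\mathbf 1\{z>z_n\}/\log q_n$. On $[0,z_1]$ we have $\hat g=g(z_1)$. On $(z_n,z_{n+1}]$ with $n\ge1$ we have $\hat g=\lambda_n=g(z_{n+1})$, and so
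$$1\le\hat g/g\le\lambda_n/g(z_n)=1+1/z_n .$$
Together with $g(z)\sim z/\log z$, this gives $\Psi\le\Phi$ and the asymptotics.

For $W\ge0.1$, Eq. (6) gives $\Phi(W)\le\Phi(0.1)\approx3.244<1.2e$. The function $g(z)=\int_0^1(1+z)^s\,ds$ is concave, so the trapezoid rule with step $2$ underestimates its integral. This yields $\int_0^{10}g>27.23>10e$, and hence $\int_0^{10}\hat g<1.2\int_0^{10}g$. For $z>10$ we have $\hat g/g\le1+1/z_3<1.2$. These two estimates cover $W<0.1$. □

## B Upper Bound for DASH

Let $\varepsilon\le1$ and $\ell=\log(\mu_0T/\varepsilon)>0$. Let $E_i$ be the first round in which step $i$ is in the window, and let $A_i$ be the round in which it is accepted. Then $E_i=1$ for $i<p$, and $E_i=A_{i-p}+1$ for $i\ge p$. Since every round accepts a step, $E_i\le i+1$. We will use the geometric-sum bound
$$h\sum_{j<i}e^{qhj}\le e^{qhi}/q\qquad(q>0).\tag{7}$$

**Lemma 5 (From entry to acceptance).** *Let $q>1$ and $c\ge0$. If $E_i\le1+c+qhi/\log q$ for all $i$, then for all $i$,*
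$$A_i\le1+\theta_i,\qquad\theta_i:=c+\frac{\Lambda+\ell+(q-1)hi}{\log q}.$$

*Proof.* Let $\Delta_i^k$ be the norm $|\cdot|$ of the change of $G_i$ in stage 2 of round $k$. It is zero outside the window and never exceeds $\mu_0$. The state changes satisfy $|\delta_i^k|\le\sum_{j<i}\Delta_j^k$. If step $i$ is in the window in rounds $k-1$ and $k$, its two query states differ by $\delta_i^{k-1}$, so $\Delta_i^k\le h\sum_{j<i}\Delta_j^{k-1}$.

Induction on $k$ now gives
$$\Delta_i^k\le\mu_0e^{qhi}q^{1+c-k}.$$
Indeed, at $k=E_i$ the right side is at least $\mu_0$ by hypothesis, and for later rounds we apply (7). A further use of (7), together with $Br=r$, bounds the score in round $k$:
$$\eta_i\le e^{h(T-i)}\,h|\delta_i^k|\le\mu_0e^{\Lambda+(q-1)hi}q^{c-k}=\frac\varepsilon T\,q^{\theta_i-k}.$$

Take $k=\lfloor\theta_i\rfloor+1$. Since $hi\le\Lambda$, the hypothesis gives $E_i\le k$. If step $i$ has not yet been accepted, it is therefore in the window in round $k$. As $\theta_j$ increases with $j$, every window step $j\le i$ has score at most $\varepsilon/T$ in that round. All of these steps are accepted. □

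**Proposition 6 (Round bound).** *For all $1\le p\le T$, $\Lambda>0$ and $0<\varepsilon\le1$,*
$$R_{\rm DASH}\le e\Lambda+\ell+1+\sum_{n\ge1}\Big(1+\frac{\Lambda+\ell-z_nhp}{\log q_n}\Big)_+ .\tag{8}$$
*In regime (2), the right side is at most $(1+o(1))\Lambda\Phi(p/T)$.*

*Proof.* Only finitely many summands are nonzero. Let $c_n$ be the sum of those with index greater than $n$. We prove by downward induction on $n$ that
$$E_i\le1+c_n+\lambda_nhi\qquad\text{for all } i.$$
This holds once $\lambda_nh\ge1$. Suppose it holds for some $n\ge1$. For $i\ge p$, Lemma 5 with $q=q_n$ and Eq. (5) give
$$E_i=A_{i-p}+1\le2+c_n+\frac{\Lambda+\ell+z_nh(i-p)}{\log q_n}\le1+c_{n-1}+\lambda_{n-1}hi .$$
For $i<p$ the claim is trivial. At $n=0$, Lemma 5 with $q=e$ gives $A_{T-1}\le1+c_0+e\Lambda+\ell$, which is (8).

Now assume (2), so that $\ell=o(\Lambda)$. For large $\Lambda$, a nonzero summand has $z_n/T\le2+\log q_n\le3\sqrt{z_n}$, and hence $q_n\le10T^2$. Put $\Lambda'=\Lambda+\ell+\log(10T^2)\sim\Lambda$. Then (8) is at most $\Lambda'\Phi\big(\frac pT\cdot\frac\Lambda{\Lambda'}\big)$. We conclude by continuity of $\Phi$ if $\lim p/T>0$, and by Lemma 4 otherwise. □

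## C Reduction to a Scheduling Problem

A *schedule* is a sequence of sets $Q_1,\dots,Q_R\subseteq\{0,\dots,T-1\}$, extended by empty sets when convenient. Width and the single-window property are defined as for samplers. For $\mu>0$, define
$$\rho_i^0=\mu,\qquad S_i^k=\sum_{j<i}\rho_j^k,\qquad \rho_i^k=\begin{cases}\min\{\mu,hS_i^{k-1}\},&i\in Q_k,\\ \rho_i^{k-1},&i\notin Q_k.\end{cases}\tag{9}$$
One may read $\rho_i^k$ as the uncertainty in increment $i$ after $k$ rounds. Induction on $k$ gives
$$\rho_i^{k-1}\ge\rho_i^k\ge\min\{\mu,hS_i^{k-1}\}\ge\min\{\mu,hS_i^k\}.\tag{10}$$

**Lemma 7 (Arbitrary samplers).** *Assume the norm and dimension hypothesis of Theorem 2 for every modality. For any sampler of width $p$ using $R<T$ rounds, there is a model in $\mathcal F$ on which the queried steps form a schedule with $S_T^R\le\varepsilon/r_a$, where $\mu=1/T$.*

*Proof.* Rescale coordinates so that each norm is $\|\cdot\|_\infty$. In each modality, choose $R+1$ disjoint blocks of $d=\lceil\log_2(2p+1)\rceil$ coordinates, and write $X^m[k]$ for block $k$. Given a schedule and signs $\sigma_1,\dots,\sigma_{R+1}\in\{\pm1\}^d$, set
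$$F_i^m(X)[k]=\sigma_k\Big(r_m\rho_i^{k-1}-h\sum_nB^{mn}\max_{l<k}\big\|X^n[l]-r_nS_i^{l-1}\sigma_l\big\|_\infty\Big)_+ .$$
An empty maximum is zero, and $F_i$ vanishes in all other coordinates. This model satisfies (1). By induction on $i$, its reference is $X_i^{*m}[k]=r_mS_i^{k-1}\sigma_k$.

We choose the signs as the sampler runs. In round $j$, let $Q_j$ be the set of queried steps. Choose $\sigma_j$ so that every query $(i,X)$ and every modality $n$ satisfy
$$\|X^n[j]-r_nS_i^{j-1}\sigma_j\|_\infty\ge r_nS_i^{j-1}.$$
Such an inequality can fail only when $\sigma_j$ is the sign vector of $X^n[j]$. At most $2p<2^d$ choices are thus excluded.

Consider the answer to one of these queries. In a block $k>j$, the subtracted term is at least $hr_mS_i^{j-1}\ge r_m\rho_i^j\ge r_m\rho_i^{k-1}$. That block is therefore zero, whatever happens later. Blocks $k\le j$ depend only on choices already made. All answers are thus consistent with the final model.

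After the last round, choose $\sigma_{R+1}$ different from the sign vector of block $R+1$ of the output. The action error is then at least $r_aS_T^R$. □

For DASH itself, one coordinate per modality suffices.

**Lemma 8 (DASH in any norm).** *For any norms, there is a single-window schedule of width $p$ and length $R\le R_{\rm DASH}+1+T/p$ with $S_T^R\le\varepsilon/r_a$, where $\mu=T^{-2}$.*

*Proof.* Let $x_i^*=\mu i(i-1)/2$ and $\varphi_i(x)=\mu i-\min\{\mu,h(x_i^*-x)_+\}$. Choose unit vectors $u^m$ and functionals $\pi^m$ of norm one with $\pi^m(u^m)=1$. The model
$$F_i^m(X)=r_mu^m\,\varphi_i\Big(r_m^{-1}\sum_nB^{mn}\pi^n(X^n)\Big)$$
satisfies (1). All iterates lie on the line $X^m=xr_mu^m$, on which $F_i$ acts as $\varphi_i$. We identify this line with $\mathbb R$. The reference is then $x_i^*$.

Put $d_i=\mu i-G_i$ for each stored increment. We claim that $d_i\ge\rho_i$ throughout the run, where the schedule consists of the successive windows and the extra sets described below.

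- Evaluating step $i$ sets $d_i=\min\{\mu,h\sum_{j<i}d_j\}$. This is the monotone update (9).
- Initializing step $i$ from an evaluation at a step $j<i$ gives $G_i\le\mu j$, so $d_i\ge\mu$.
- Initializing the anchor from its own prediction is an evaluation of that step. We record it as an extra set $\{b\}$ in the schedule.

The third case occurs only in the first round or after a whole window has been accepted, hence at most $1+T/p$ times. Since $\varphi_0(0)=0$, these cases also cover the first round of the lagged version. The final action error is $r_a\sum_id_i\ge r_aS_T^R$, and it is at most $\varepsilon$. □

## D Lower Bounds for Schedules

In this section we assume (2) and take $\mu\in[T^{-2},T^{-1}]$. The schedule has width $p$ and satisfies $S_T^R\le\varepsilon':=\varepsilon/r_a$. For large $\Lambda$ we have $h\le1$ and $\varepsilon'<\mu$. Every $\rho_i^R$ is then below $\mu$, so (10) gives $S_{i+1}^R\ge(1+h)S_i^R$. Hence
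$$S_i^R\le\beta_i:=\varepsilon'(1+h)^{i-T}.\tag{11}$$

**Lemma 9 (Crossing time).** *Let $(t-s)/T\to x>0$ and $(T-t)/T\to y>0$. Suppose that step $s$ is not queried in the first $k$ rounds and that $S_t^{k'}\le\beta_t$. If $c>0$ and $c\log(c/(ex))\le y$, then $k'-k\ge(c-o(1))\Lambda$.*

*Proof.* We first show, for any round $k$, any $i+l\le T$ and any $m\ge1$, that
$$S_{i+l}^{k+m}\ge\gamma\binom lmh^m,\qquad\gamma:=\min\{S_i^k,\mu e^{-hl}\}.\tag{12}$$
For $0\le j<l$, induction on $m$ using (10) gives $\rho_{i+j}^{k+m}\ge\gamma h^m\binom j{m-1}$. The cap in (10) does not interfere, because this quantity is at most $\gamma h(1+h)^j\le\mu$. Summing over $j$ proves (12).

By decreasing $c$ slightly, we may assume $c\log(c/(ex))<y$. Suppose $k'\le k+c\Lambda$ along a subsequence. Fix an integer $J$, and put
$$l=\lfloor(t-s-1)/J\rfloor,\qquad m=\lceil c\Lambda/J\rceil,\qquad \Gamma=\binom lmh^m .$$
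We have $S_{s+1}^k\ge\rho_s^k=\mu$. Applying (12) $J$ times gives
$$\beta_t\ge S_t^{k'}\ge S_{s+1+Jl}^{k+Jm}\ge\mu e^{-hl}\min\{1,\Gamma\}^J .$$
Since $m=o(l)$, Stirling's formula gives $J\log\Gamma=-\Lambda\,(c\log(c/(ex))+o(1))$. Taking logarithms and dividing by $\Lambda$, we obtain
$$y\le x/J+\max\{0,c\log(c/(ex))\}.$$
This is false for large $J$. □

**Proposition 10 (Single windows).** *Every schedule as above has $R\ge(e-o(1))\Lambda$. If it is single-window and $p/T\to W>0$, then $R\ge(\Phi(W)-o(1))\Lambda$.*

*Proof.* Suppose step $s$ is not queried in the first $k$ rounds and $(T-s)/T\to H>0$. By (11), Lemma 9 applies with $k'=R$, $x=H-y$ and $c=ex$. Letting $y\to0$ gives
$$R-k\ge(eH-o(1))\Lambda .\tag{13}$$
The choice $s=k=0$ proves the first claim, and also the second when $W\ge W_*$.

Otherwise, take $n\ge1$ with $1/z_{n+1}\le W\le1/z_n$. We cut the trajectory into $n+1$ segments separated by gaps of one window width. A single window must handle these segments one after another.

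*Choice of segments.* For $j\ge1$, let $\chi_j=1+1/(q_j(\log q_j-1))$. By (5) and concavity of the logarithm,
$$q_{j-1}\log q_j=z_j\log q_{j-1}\le z_j\big(\log q_j-1+q_{j-1}/q_j\big),$$
which rearranges to $\chi_jq_{j-1}\le z_j$. Given $H_0>0$, define
$$y_j=H_{j-1}+W,\qquad H_j=\chi_jy_j,\qquad x_j=H_j-y_j\qquad(1\le j\le n).$$
If $H_0=Wz_0$, induction gives $H_j\le Wz_j$, so $H_n\le1$. Since $H_n$ is an increasing affine function of $H_0$, we can choose $H_0>0$ with $H_n=1$. By construction $q_jx_j\log(q_j/e)=y_j$, and (5) then gives
$$q_jx_j=\frac{q_jH_j-z_jy_j}{\log q_j}=\lambda_jH_j-\lambda_{j-1}H_{j-1}-\lambda_{j-1}W .\tag{14}$$

*Counting rounds.* Put $t_j=\lfloor(1-y_j)T\rfloor$, $s_n=0$ and $s_{j-1}=t_j+p$, so that $s_j/T\to1-H_j$. Let $N_j$ be the number of rounds with $b_k<t_j$, and set $N_{n+1}=0$.

No step below $t_j$ is queried after round $N_j$, so $S_{t_j}^{N_j}=S_{t_j}^R\le\beta_{t_j}$. Also, step $s_j$ is not queried in the first $N_{j+1}$ rounds. Lemma 9 and Eq. (13) therefore give
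$$N_j-N_{j+1}\ge(q_jx_j-o(1))\Lambda\quad(1\le j\le n),\qquad R-N_1\ge(eH_0-o(1))\Lambda .$$
By (14), the coefficients sum to $\lambda_n-W\sum_{j<n}\lambda_j$. This is $\Phi(W)$ by (6). □

**Proposition 11 (Arbitrary schedules).** *Every schedule as above has $R\ge(1-o(1))\Lambda\Psi(p/T)$.*

*Proof.* Write $W=p/T$. Omitting the round index, define
$$U_i=\log\Big(1+\frac{\rho_i}{h\beta_i}\Big),\quad V_i=\log\Big(1+\frac{S_i}{\beta_i}\Big),\quad D=\sum_{i<T}U_i,\quad \nu=\min\Big\{1,\sqrt{\frac{2D}{T^2\log(1+h)}}\Big\}.$$
The potential $\nu$ never increases. If $\rho_i=\mu$, then $U_i\ge(T-i)\log(1+h)$, so initially $\nu=1$. At the end, (11) gives $\rho_i\le\beta_{i+1}$ and $U_i\le\log(2+1/h)=o(\Lambda)$, so $\nu=o(1)$. We bound the decrease in one round.

Let $f$ be the first step with $hS_f\ge\mu$, or $f=T$ if there is none. By (10), steps $i\ge f$ have $\rho_i=\mu$ both before and after the round. Hence $\nu\ge(T-f)/T$. Also $S_f\le S_{f-1}+\mu\le2\mu/h$, so
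$$V_f\le h(T-f)+\log\big(1+2\mu/(h\varepsilon')\big)\le\Lambda\nu+o(\Lambda).$$

For $i<f$, Eq. (10) gives $U_i\ge V_i$, and querying step $i$ lowers $U_i$ to $V_i$. Put $x_i=V_{i+1}-V_i$ and $h'=h/(1+h)$. The identity $(1+h)e^{V_{i+1}}=e^{V_i}+he^{U_i}$ shows that $x_i\ge0$ and that
$$e^{U_i-V_i}=1+\frac{e^{x_i}-1}{h'}\le e^{x_i}\Big(1+\frac{x_i}{h'}\Big).$$
We have $\sum_{i<f}x_i=V_f$, and at most $p$ steps are queried. By Jensen's inequality, $D$ falls by at most
$$V_f+p\log\big(1+V_f/(ph')\big).$$

Fix $\delta\in(0,1)$ and consider a round that starts with $\nu\ge\delta$. Since $\Lambda=o(p)$, the last bound is at most $(1+o(1))\,p\log(1+\nu/W)$, uniformly over such rounds. The new value $\nu'$ thus satisfies
$$\nu^2-\nu'^2\le(2+o(1))\frac{\nu}{\Lambda\,g(\nu/W)} .$$
As $g\ge1$, it follows that $\nu'=(1-o(1))\nu$, and therefore
$$\int_{\nu'}^{\nu}g(s/W)\,ds\le(\nu-\nu')\,g(\nu/W)\le\frac{1+o(1)}\Lambda .$$
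The intervals $[\nu',\nu]$ of these rounds cover $[\delta,1]$. Since $g$ increases,
$$R\ge(1-o(1))\Lambda\int_\delta^1g(s/W)\,ds\ge(1-o(1))(1-\delta)\Lambda\Psi(W).$$
Let $\delta\to0$. □

**Proof of Theorems 1 and 2.** Every single-window schedule considered in this section has $R\ge(1-o(1))\Lambda\Phi(p/T)$. This is Proposition 10 when $\lim p/T>0$. When $p/T\to0$, it follows from Proposition 11 and Lemma 4.

For Theorem 1, apply this bound to the schedule of Lemma 8. The extra $1+T/p$ rounds are $o(\Lambda\Phi(p/T))$, by Lemma 4 and $\log T=o(\Lambda)$. Proposition 6 gives the matching upper bound.

For Theorem 2, note that $\Lambda\Phi(p/T)=O(\Lambda T/p)=o(T)$, so we need only consider samplers using fewer than $T$ rounds. Lemma 7 and the schedule bounds give both inequalities. The consequences follow from Theorem 1 and Lemma 4, because lagged DASH is itself a single-window sampler. For the last sentence, set $F^v=0$ and apply Lemma 7 to the action alone, with $h$ replaced by $B^{aa}h$. □

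## E A Faster Sampler Below the Threshold

**Proof of Theorem 3.** Given a schedule, start with $G_i=0$. In round $k$, update $G_i\leftarrow F_i(\sum_{j<i}G_j)$ for $i\in Q_k$. By induction, $|G_i-F_i(X_i^*)|\le\rho_i^k$, where $\mu=\mu_0$. After halving $\varepsilon$, it suffices to find a short schedule of width $p$ whose final sum $S_T$ is at most $2\varepsilon$.

*A schedule without a width limit.* Put $K=\lceil e\Lambda+\ell\rceil$ and
$$\Theta_i^k=\mu_0\inf_{q\ge e}e^{qhi}q^{-k},\qquad\alpha_i=\frac\varepsilon Te^{-h(T-i)},\qquad\xi_i=\alpha_i+h\sum_{j<i}\xi_j .$$
For $1\le k\le K$, use the sets $P_k=\{i:ehi<k,\ \Theta_i^{k-1}\ge\alpha_i\}$. We show by induction on $k$ that $\rho_i^k\le\Theta_i^k+\xi_i$.

- If $k\le ehi$, then $\Theta_i^k\ge\mu_0$, because $q\ge e\log q$.
- If $i\in P_k$, then (7) gives $\rho_i^k\le\Theta_i^k+\xi_i-\alpha_i$.
- Otherwise, let $k'<k$ be the first index with $\Theta_i^{k'}<\alpha_i$. Since $\alpha_i<\mu_0$, we have $k'>ehi$, and so $i\in P_{k'}$. The second case gives $\rho_i^k\le\rho_i^{k'}\le\xi_i$.

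Now $\Theta_i^K\le\varepsilon/T$ and $\sum_i\xi_i=\sum_i\alpha_i(1+h)^{T-1-i}\le\varepsilon$. Hence $S_T^K\le2\varepsilon$.

*Its width.* Each $P_k$ is an interval. With $\kappa=k/\Lambda$, its endpoints are $TL(\kappa)+o(T)$ and $T\kappa/e+o(T)$, uniformly in $k$, where
$$L(\kappa)=\sup_{q\ge e}\frac{\kappa\log q-1}{q-1}\ge0 .$$
The function $L$ is convex and $1$-Lipschitz, so $\omega(\kappa)=\kappa/e-L(\kappa)$ is concave and continuous. Choosing $q=q_1$ and using $z_1/\log q_1=e$ shows that $\omega\le W_*$.

Equality requires $q_1$ to be an interior maximizer. This forces $\kappa(\log q_1-z_1/q_1)=1$, which holds for only one $\kappa$. The intervals
$$J_\delta=\{\kappa\in[0,3]:\omega(\kappa)\ge W_*-2\delta\}$$
therefore have length $|J_\delta|\to0$ as $\delta\to0$.

*Packing into width $p$.* Let $W=W_*-\delta$ with $\delta$ small and fixed. For large $\Lambda$, each set $P_k$ with $k/\Lambda\notin J_\delta$ fits in one round. The remaining sets are consecutive, and their sizes lie between $(W_*-2\delta-o(1))T$ and $(W_*+o(1))T$. List their evaluations in order of $k$ and then of $i$. Cut this list into rounds of $\lfloor(W_*-3\delta)T\rfloor$ evaluations.

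Such a round meets at most two sets, $P_k$ and $P_{k+1}$. Their left endpoints differ by $o(T)$, and the round is shorter than $P_k$ by at least $(\delta-o(1))T$. Its part in $P_{k+1}$ thus lies strictly to the left of its part in $P_k$. Consequently, when a step $i$ is evaluated, all evaluations of steps $j<i$ from earlier sets have been completed in earlier rounds. By (10) and induction, each evaluation gives a value of $\rho_i$ no larger than in the original schedule. The final sum is still at most $2\varepsilon$.

The number of rounds is at most
$$\Lambda\Big(e+\frac{3\delta\,|J_\delta|}{W_*-3\delta}+o(1)\Big).$$
On the other hand, the first summand in (4) gives $\Phi(W)\ge e+e\delta$. Since $|J_\delta|\to0$, the new coefficient is strictly smaller for all small $\delta$. □

## F Limitations

The results are worst-case statements for bounded velocities, a uniform schedule and a sensitivity matrix that is the same at every step. Apart from Proposition 6, the round bounds are asymptotic, so they do not predict the best window for a particular ten-step model. They count rounds and ignore communication costs.

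The hard models satisfy the sensitivity assumption behind the guarantee of DASH, but we do not claim that they are exact flow-matching fields. Theorem 2 does not cover randomized samplers. With an RMS video norm, its lower bounds lose the factor $B^{aa}$, whereas Theorems 1 and 3 hold unchanged.
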